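# How Many Power Iterations Does Frank-Wolfe Need to Learn a Low-Rank Matrix?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frank-Wolfe over the trace norm ball is often run with $K(t)$ randomly started power iterations at epoch $t$. When the solution has rank at least two, existing guarantees need $K(t)$ of order $t$ to retain the $O(1/t)$ rate, and give an error floor of order $1/K$ for constant $K$. We determine what is actually needed. With the default step size and quadratic growth, the error of the power method is squared: the floor is $\tilde O(1/K^2)$, and $K(t)=\tilde O(\sqrt t)$ suffices without any spectral gap. Both exponents are optimal on every instance whose solution has two distinct nonzero singular values. With line search there is no floor, even for $K=1$. For constant and logarithmic schedules on nondegenerate problems, we find the exact almost sure convergence exponent. It solves a water-filling equation in the spectrum of the optimal gradient and gives a sharp threshold for the $O(1/t)$ rate.

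## 1 Introduction

A standard way of learning a low-rank matrix is to solve

$$\min_{W\in\mathbb R^{d\times m}}F(W)\quad\text{s.t. }\|W\|_*\le\mu, \tag{1}$$

where $F$ is a smooth convex loss and $\|\cdot\|_*$ is the trace norm. The Frank-Wolfe (FW) algorithm suits large instances of (1), because each epoch only requires a top singular pair of the gradient. The DFW-Trace algorithm of Zheng, Bellet and Gallinari (2017) approximates this pair by $K(t)$ power iterations from a fresh random vector. When the data are spread over several machines, a power iteration costs two communication rounds, so the schedule $K(t)$ determines the cost of the method.

Zheng et al. prove that $K(t)=O(t)$ preserves the $O(1/t)$ rate of exact FW. They also prove that $K(t)=O(\log t)$ is enough if the two largest singular values of the gradient stay separated, and their reported experiments use one, two or logarithmically many iterations. However, the separation is impossible if the constraint is binding and the solution has rank at least two. In this typical case it is not known what small schedules achieve, or whether a linear schedule is necessary.

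We answer these questions for the unmodified algorithm, with three results.

1. With the default step size and quadratic growth, $K$ power iterations lead to an error of $\tilde O(1/K^2)$, although each linear subproblem is only guaranteed accuracy $\tilde O(1/K)$. The bound is non-asymptotic and logarithmic in the dimension. It lowers the number of rounds for accuracy $\varepsilon$ from $\tilde O(\varepsilon^{-2})$ to $\tilde O(\varepsilon^{-3/2})$.
2. A lower bound of order $1/K^2$ holds on each individual instance, unless the nonzero singular values of the solution are all equal. Thus $\sqrt t$ iterations are necessary, and a logarithmic schedule cannot beat the rate $1/\log^2t$.
3. With line search, every schedule converges to the optimum. We compute the exact rate for constant and logarithmic schedules, and the smallest multiple of $\ln t$ that gives $O(1/t)$.

Section 2 fixes the setting, and Section 3 states and discusses the results. Section 4 compares them with earlier work. Complete proofs are in the appendices.

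## 2 Background

We write $\|\cdot\|$ for the Euclidean and spectral norms, and set $p=\min(d,m)$ and $D=d+m$.

### 2.1 Frank-Wolfe with the Power Method

Given a matrix $A\neq0$ and an integer $K\ge1$, the power method draws $g\sim\mathcal N(0,I_m)$ and returns

$$u=\frac{A(A^\top A)^{K-1}g}{\|A(A^\top A)^{K-1}g\|},\qquad v=\frac{A^\top u}{\|A^\top u\|}.$$

DFW-Trace starts from a feasible $W_0$. At epoch $t$ it applies this procedure to $A_t=-\nabla F(W_t)$, with $K=K(t)$ and an independent $g$, and sets

$$S_t=\mu uv^\top,\qquad W_{t+1}=(1-\gamma_t)W_t+\gamma_tS_t .$$

The step is either the *default* $\gamma_t=2/(t+2)$ or is found by exact *line search* over $[0,1]$. The distribution of the data across machines does not affect the iterates.

Let $A=\sum_i\sigma_ia_ib_i^\top$ be a singular value decomposition with $\sigma_1\ge\sigma_2\ge\cdots$. Put $g_i=b_i^\top g$, $u_i=a_i^\top u$, $v_i=b_i^\top v$ and $q=4K-2$. Then

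$$w_i:=u_i^2=\frac{\sigma_i^qg_i^2}{\sum_j\sigma_j^qg_j^2},\qquad \langle A,uv^\top\rangle=\Big(\sum_i\sigma_i^2w_i\Big)^{1/2}\ge\sum_i\sigma_iw_i. \tag{2}$$

By sign symmetry, the mean output is $P_K(A):=\mathbb E[uv^\top]=\sum_i\mathbb E[u_iv_i]\,a_ib_i^\top$.

### 2.2 Assumptions

Throughout, $F$ is convex on $\mathbb R^{d\times m}$ and $\nabla F$ is $\beta$-Lipschitz in the Frobenius norm. Let $W^*$ be a solution of (1), of rank $r$, and let $A^*=-\nabla F(W^*)$. We assume that the constraint is binding, in the sense that $\sigma:=\|A^*\|>0$. Optimality gives $\langle A^*,W^*\rangle=\mu\sigma$. Hence the singular value decomposition of $W^*$ has the form

$$W^*=\mu\sum_{i\le r}\lambda_ia_i^*b_i^{*\top},\qquad\lambda_1\ge\dots\ge\lambda_r>0,\qquad\sum_i\lambda_i=1,$$

and every $(a_i^*,b_i^*)$ is a singular pair of $A^*$ with singular value $\sigma$.

For feasible $W$, let $h(W)=F(W)-F(W^*)$ and $\ell(W)=\mu\sigma-\langle A^*,W\rangle\ge0$. We abbreviate $h_t=h(W_t)$. Smoothness and convexity give

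$$h(W)\ge\ell(W)+\frac1{2\beta}\|\nabla F(W)-\nabla F(W^*)\|_F^2. \tag{3}$$

In particular, all solutions have the same gradient, so $\nabla F$ vanishes nowhere on the ball.

**Definition 1.** Problem (1) has *quadratic growth* with constant $\alpha>0$ if $h(W)\ge\frac\alpha2\|W-W^*\|_F^2$ for all feasible $W$.

### 2.3 Applications

Both tasks studied by Zheng et al. have quadratic growth when the feature matrix has full column rank and the constraint is binding.

**Multi-task least squares.** The loss is strongly convex.

**Multinomial logistic regression.** The loss depends only on $\bar W=W(I-\mathbf 1\mathbf 1^\top/m)$, and is strongly convex on the centered matrices in the ball. The matrices $\bar W$ and $W-\bar W$ have orthogonal row spaces, so $\|\bar W\|_*^2+\|W-\bar W\|_F^2\le\|W\|_*^2$. Therefore
$$h(W)\ge\ell(\bar W)\ge\sigma(\mu-\|\bar W\|_*)\ge\frac{\sigma}{2\mu}\|W-\bar W\|_F^2,$$
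which supplies the growth in the remaining directions.

## 3 Frank-Wolfe with Few Power Iterations

### 3.1 Baseline Guarantees

**Additive error.** The power method solves the linear subproblem with expected relative error $O(\ln m/K)$ (Kuczyński and Woźniakowski, 1992). The usual analysis adds this error to the FW bound (Jaggi, 2013). No argument based only on this accuracy can do better, even for strongly convex $F$. Indeed, an oracle that returns $(1-1/K)$ times the exact answer has relative error $1/K$. With the default step it forces $h_t\ge\ell(W_t)\ge\mu\sigma/K$ for all $t\ge1$.

**Spectral gap.** Logarithmic schedules are known to work if $\sigma_2(A_t)/\sigma_1(A_t)$ is bounded away from $1$. If $r\ge2$, the top singular value of $A^*$ is multiple. By (3), the ratio then tends to $1$ along any convergent run.

Table 1 compares the additive-error guarantees with our results.

| | Previously known | Default step | Line search |
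|---|---|---|---|
| Constant $K$ | floor $\tilde O(1/K)$ | floor $\tilde\Theta(1/K^2)$ | error $\Theta(t^{-2/(p-r+2)})$ |
| $K(t)=\kappa\ln t+O(1)$, $\kappa>0$ | error $O(1/\ln t)$ | error $\tilde\Theta(1/\ln^2t)$ | error of order $t^{-\rho}$, see (5) |
| Schedule for rate $O(1/t)$ | $O(t)$ | $\tilde\Theta(\sqrt t)$ | $\ln t\,/\,\big(4\ln\frac{\sigma}{\sigma_{r+1}(A^*)}\big)$ |

*Table 1: Behavior for $r\ge2$. The precise hypotheses and the sense of each lower bound are those of Theorems 1–3.*

### 3.2 Default Step Size

**Theorem 1 (Upper bound).** *Assume quadratic growth and use the default step with a nondecreasing schedule. Let $T\ge1$, and let $K\ge1$ be a real number such that $K(t)\ge K\left(\frac{t+1}T\right)^{3/4}$ for all $t<T$. Then*

$$\mathbb E[h_T]\le C\left(\frac{\beta\mu^2}T+B\,\frac{\ln^2(DK)}{K^2}\right),\qquad B=\frac{r\sigma^2}\alpha+\mu\sigma+\beta\mu^2,$$

*where $C$ is an absolute constant. In particular, the schedule $K(t)=\lceil\sqrt{t+1}\,\ln(D(t+1))\rceil$ gives $\mathbb E[h_T]=O(B/T)$ for all $T$.*

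*Proof sketch (see Appendix A).* We construct one matrix $Y$, of rank at most $r$ and logarithmic norm, such that for every $A\ne0$,

$$\langle A,W^*-\mu P_K(A)\rangle\le\frac{\|A\|}{4K-2}\,\langle Y,W^*-\mu P_K(A)\rangle+\tilde O\!\left(\frac{\mu\|A\|}{K^2}\right). \tag{4}$$

So the first-order error of the power method, measured against $W^*$, is bounded by a fixed affine function of its output. FW averages these outputs, and the errors add up to roughly $\frac{\sigma}{4K}\langle Y,W^*-W_T\rangle$. By quadratic growth this is $\tilde O(\sqrt{h_T}/K)$, and solving for $h_T$ gives the square. ∎

The theorem covers a constant schedule $K(t)=K$. It involves no spectral gap and no lower bound on $\lambda_r$. It translates into communication costs as follows.

**Corollary 1.** *Assume quadratic growth and let $\varepsilon\le\beta\mu^2$. DFW-Trace reaches expected error $\varepsilon$ in $\tilde O(\beta\mu^2B^{1/2}\varepsilon^{-3/2})$ rounds. If the vector $(A^\top A)^{K-1}g$ is approximated by the Lanczos method, $\tilde O(\beta\mu^2B^{1/4}\varepsilon^{-5/4})$ rounds suffice.*

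The additive-error analysis gives $\varepsilon^{-2}$ for the power method and $\varepsilon^{-3/2}$ for Lanczos. In its dependence on $\varepsilon$, the plain power method thus already matches the usual guarantee for Lanczos.

For the converse, define $\nu=\sum_{i\le r/2}(\lambda_i-\lambda_{r+1-i})$. This number is positive unless all the $\lambda_i$ are equal.

**Theorem 2 (Lower bound).** *Assume quadratic growth and use the default step with any schedule. For $t\ge1$, let $\bar K=\max_{t\le s<2t}K(s)$. Then*

$$\max_{t\le s\le2t}\mathbb E[h_s]\ge c\,\nu^2\min\left\{\frac{\alpha\mu^2}r,\ \frac{\sigma^2}{\beta\bar K^2}\right\},$$

*where $c>0$ is an absolute constant.*

*Proof sketch (see Appendix B).* At $A^*$, the power method gives equal mean weight to all top singular pairs. To produce the unequal weights $\lambda_i$, the gradient must on average stay at distance of order $\nu\sigma/\bar K$ from its optimal value. By (3), this costs the square of that distance. ∎

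On any instance with $\nu>0$, a nondecreasing schedule can therefore give $\mathbb E[h_t]=O(1/t)$ only if $K(t)=\Omega(\sqrt t)$. This holds however large the gap below the top $r$ singular values of $A^*$ is.

### 3.3 Line Search

Line search can discard a bad output of the power method, which changes the answer. Let $\theta_j=\ln(\sigma/\sigma_j(A^*))$. The condition $\theta_{r+1}>0$ is known as strict complementarity.

**Theorem 3 (Exact rates).** *With line search, the following statements hold almost surely.*

1. *For every schedule, $h_t=O(t^{-2/(p-r+2)})$.*
2. *Suppose that $A^*$ has rank $p$ and that $K(t)=\kappa\ln t+O(1)$ with $\kappa\ge0$. Then $h_t=O(t^{-\rho})$, where $\rho\in(0,1]$ is the unique solution of*
$$\rho+\sum_{j=r+1}^p\Big(\frac\rho2-2\kappa\theta_j\Big)_+=1. \tag{5}$$
3. *Suppose in addition that $F$ is strongly convex, $2\le r<p$ and $\theta_{r+1}>0$. Unless $W_t=W^*$ for some finite $t$, we have $\liminf t^\rho h_t>0$ when $\rho<1$, and $\limsup t\,h_t>0$ when $\rho=1$.*

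*Proof sketch (see Appendix C).* At error level $h$, an output is useful when its coordinates beyond the top $r$ are $O(\sqrt h)$. This has probability of order $\prod_{j>r}\min\{1,\sqrt h\,t^{2\kappa\theta_j}\}$. Halving the error takes about $1/h$ useful outputs, and balancing the two quantities at $h=t^{-\rho}$ gives (5). For the lower bound, we show that only such outputs can reduce $\ell(W_t)$, and that line search takes short steps towards them. ∎

Under the assumptions of part 3, a logarithmic schedule attains $O(1/t)$ exactly when

$$\kappa\ge\frac1{4\theta_{r+1}}.$$

Logarithmic schedules are thus justified for solutions of any rank, provided that line search is used. The relevant gap is the one after position $r$. For bounded schedules, the exponent is $2/(p-r+2)$ whatever the value of $K$.

**Remark 1 (Finite termination).** The exception in part 3 has probability zero if $W_0\ne W^*$ and $\nabla F$ has rank $p$ on the whole ball. Reaching $W^*$ requires an output with $\ell(S_t)=0$, which confines $v$ to a fixed subspace of dimension $r<p$.

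**Remark 2 (Scope).** Theorem 3 is asymptotic, and its constants depend on the instance, including its dimension. Its slow rate for constant $K$ is compatible with fast progress in the first epochs. Noiseless problems with $\nabla F(W^*)=0$, such as the synthetic regression task of Zheng et al., fall outside our assumptions.

## 4 Related Work

Inexact linear minimization in FW is usually modeled by an additive or multiplicative error (Jaggi, 2013; Freund and Grigas, 2016; Locatello et al., 2017). Recent treatments of inexact gradients (Hu, 2026) and of inexact vertex oracles (Harks, 2026) also work from a bound on the size of the error. As Section 3.1 shows, such a bound alone cannot yield Theorem 1.

The tool closest to our analysis is due to Carmon et al. (2019). They show that the mean of a normalized rank-one sketch of the matrix exponential is the gradient of a convex function, and deduce regret bounds. We use their result together with the symmetric embedding of the trace norm ball (Jaggi and Sulovský, 2010). That smoothing a nonsmooth term can have a second-order effect on the objective is also known; see Bach (2021). What we add is inequality (4), which shows that stopping the power method early has such an effect, for rectangular matrices and uniformly over all gradients.

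Kerdreux et al. (2018) combine line search with random subsets of atoms, and the proof of our upper bounds in Theorem 3 follows their principle of waiting for a good draw. Here the probability of a good draw vanishes with the error, which changes the exponent. The case $\rho=1$ of part 3 is the classical zigzagging argument of Canon and Cullum (1968). For $\rho<1$ we combine that argument with an anti-concentration bound.

The coalescence of the top eigenvalues at a solution is emphasized by Ding et al. (2020). With exact singular vectors, FW converges linearly for rank-one solutions under a gap condition (Garber, 2019). For higher ranks, linear convergence under growth conditions is obtained by changing the algorithm, using block updates (Allen-Zhu et al., 2017; Ding et al., 2020) or away and pairwise steps (Garber, 2026). These methods have a better dependence on $\varepsilon$ than Corollary 1. Our results concern the plain rank-one iteration, and we do not claim optimality among all algorithms.

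## 5 Conclusion

The number of power iterations that FW needs depends on the step size rule. For the $O(1/t)$ rate it is $\tilde\Theta(\sqrt t)$ with the default step, and an explicit multiple of $\ln t$ with line search. Neither answer follows from the accuracy of the linear subproblems alone.

Two questions remain open. One is the exact rate of line search without strict complementarity. The other is whether an analogue of (4) holds for the Ritz vector returned by the standard Lanczos eigensolver.

## Appendix A: Proofs of Theorem 1 and Corollary 1

We first recall a result on symmetric matrices, then prove a precise form of (4), and finally sum it along the run.

For a symmetric $D\times D$ matrix $X=\sum_ix_ie_ie_i^\top$ with orthonormal $e_i$, and independent standard Gaussians $g_i$, define

$$\Pi(X)=\sum_i\pi_i(x)\,e_ie_i^\top,\qquad\pi_i(x)=\mathbb E\,\frac{e^{x_i}g_i^2}{\sum_je^{x_j}g_j^2}.$$

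**Lemma 1 (Carmon et al., 2019, Lemma 1 and Proposition 1).** *The map $\Pi$ is the gradient of a convex function, so $\langle X-X',\Pi(X)-\Pi(X')\rangle\ge0$ for all symmetric $X,X'$. Its range contains every positive definite matrix of trace one.*

We also use an elementary bound. If $R\ge0$ is independent of $g_1$, then bounding the Gaussian density by $(2\pi)^{-1/2}$ gives

$$\mathbb E\,\frac R{g_1^2+R}\le\mathbb E\sqrt{\pi R/2}\le\sqrt{2\,\mathbb ER}. \tag{6}$$

**Lemma 2.** *Let $Z=W^*/\mu$, $\eta\in(0,1]$ and $\Lambda=\ln(2D^2/\eta^2)$. There is a matrix $Y$ of rank at most $r$, with $\|Y\|\le\Lambda$, such that for all $A\ne0$ and all integers $K\ge1$, with $q=4K-2$,*

$$\langle A,Z-P_K(A)\rangle\le\|A\|\left(\frac{\langle Y,Z-P_K(A)\rangle}q+\frac{8\Lambda^2}{q^2}+6\eta\right).$$

*Proof.* **Step 1: construction of $Y$.** Extend $\lambda$ by zeros to $\mathbb R^D$. By Lemma 1, there is $y\in\mathbb R^D$ with $\pi_i(y)=(1-\eta)\lambda_i+\eta/D$ for all $i$. Exchanging $g_i$ and $g_j$ shows that $\pi_i(y)-\pi_j(y)$ has the sign of $y_i-y_j$. After adding a constant to $y$, we may therefore assume that $y_1\ge\dots\ge y_r\ge0$ and $y_i=0$ for $i>r$. By (6),

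$$\frac\eta D=\pi_D(y)\le\mathbb E\,\frac{e^{-y_1}g_D^2}{g_1^2+e^{-y_1}g_D^2}\le\sqrt{2e^{-y_1}},$$

so $y_1\le\Lambda$. With $e_i^*=(a_i^*;b_i^*)/\sqrt2\in\mathbb R^D$, set

$$Y=\sum_{i\le r}y_ia_i^*b_i^{*\top},\qquad\hat Y=\sum_{i\le r}y_ie_i^*e_i^{*\top},\qquad\hat Z=\sum_{i\le r}\lambda_ie_i^*e_i^{*\top}.$$

Then $\Pi(\hat Y)=(1-\eta)\hat Z+\eta I/D$, so $\|\Pi(\hat Y)-\hat Z\|_*\le2\eta$.

**Step 2: monotonicity.** By homogeneity, assume $\|A\|=1$. Diagonalize

$$\hat A=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}=\sum_{i\le D}s_ie_ie_i^\top,$$

where the positive eigenvalues are $s_i=\sigma_i$, with $e_i=(a_i;b_i)/\sqrt2$. Extend the weights $w_i$ of (2) by zero to the other indices, and extend $(g_i)$ to $D$ independent Gaussians. Define

$$Q=\sum_i\mathbb E[w_i]\,e_ie_i^\top,\qquad x_i=\ln\max\{(s_i)_+^q,\ e^{-\Lambda}\}\in[-\Lambda,0],\qquad X=\sum_ix_ie_ie_i^\top.$$

Call $i$ *low* if $(s_i)_+^q<e^{-\Lambda}$. The index $1$ is not low. Let $R=e^{-\Lambda}\sum_{i\ge2}g_i^2$ and $\zeta=R/(g_1^2+R)$. By (6), $\mathbb E\zeta\le\eta$.

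The weights $w$ put mass at most $\zeta$ on the low indices. Moreover, the probability vector proportional to $(e^{x_i}g_i^2)_i$ is a mixture of $w$ and another probability vector, the latter with weight at most $\zeta$. Hence $\|\Pi(X)-Q\|_*\le2\eta$. Since $\|X-\hat Y\|\le2\Lambda$, Lemma 1 gives

$$\langle X-\hat Y,\hat Z-Q\rangle\le\langle X-\hat Y,\Pi(\hat Y)-\Pi(X)\rangle+8\Lambda\eta\le8\Lambda\eta. \tag{7}$$

**Step 3: from $X$ to $A$.** Put $z=\Lambda/q$. For every $i$ we have $s_i\le e^{x_i/q}\le1+x_i/q+z^2/2$. Since $\hat Z$ is positive semidefinite with trace one,

$$\langle A,Z\rangle=\langle\hat A,\hat Z\rangle\le1+\langle X,\hat Z\rangle/q+z^2/2.$$

If $i$ is not low, then $s_i=e^{x_i/q}\ge1+x_i/q$. If $i$ is low and $s_i>0$, then $s_i\ge x_i/q$. By (2), it follows that $\langle A,P_K(A)\rangle\ge1+\langle X,Q\rangle/q-\eta$. Subtracting and using (7),

$$\langle A,Z-P_K(A)\rangle\le\langle\hat Y,\hat Z-Q\rangle/q+8z\eta+z^2/2+\eta. \tag{8}$$

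**Step 4: from $\hat Y$ to $Y$.** We have $\langle\hat Y,\hat Z\rangle=\langle Y,Z\rangle$. Let $P'=\sum_i\mathbb E[w_i]\,a_ib_i^\top$. Since all $y_k\ge0$ and

$$(e_k^{*\top}e_i)^2=\tfrac14\big(a_k^{*\top}a_i+b_k^{*\top}b_i\big)^2\ge(a_k^{*\top}a_i)(b_k^{*\top}b_i),$$

we get $\langle\hat Y,Q\rangle\ge\langle Y,P'\rangle$.

The vector $(v_i)$ is the normalization of $(\sigma_iu_i)$, so $\sum_i(u_i-v_i)^2\le4\sum_iw_i(1-\sigma_i)^2$. Also, $1-\sigma_i\le z$ unless $i$ is low. By the Cauchy-Schwarz inequality,

$$\|P'-P_K(A)\|_*\le\mathbb E\sum_i|u_i||u_i-v_i|\le2\sqrt{z^2+\eta}\le2(z+\sqrt\eta).$$

Thus the right side of (8) is at most $\langle Y,Z-P_K(A)\rangle/q$ plus

$$2z(z+\sqrt\eta)+8z\eta+z^2/2+\eta\le8z^2+6\eta,$$

where we used $2z\sqrt\eta\le z^2+\eta$ and $8z\eta\le4z^2+4\eta$. ∎

**Proof of Theorem 1.** Let $\Gamma_t=t(t+1)/2$. With the default step,

$$\Gamma_{t+1}W_{t+1}=\Gamma_tW_t+(t+1)S_t. \tag{9}$$

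Smoothness gives $h_{t+1}\le h_t+\gamma_t\langle A_t,W_t-S_t\rangle+2\beta\mu^2\gamma_t^2$, and convexity gives $\langle A_t,W_t-W^*\rangle\le-h_t$. Therefore

$$\Gamma_{t+1}h_{t+1}\le\Gamma_th_t+(t+1)\langle A_t,W^*-S_t\rangle+4\beta\mu^2. \tag{10}$$

Take $Y$ from Lemma 2 with $\eta=1/K^2$, and note that $\Lambda\ge2$. Put $q_t=4K(t)-2$, $\delta=\Lambda/K$ and $\omega_t=(T/(t+1))^{3/4}$. For $t<T$,

$$\omega_t\ge1,\qquad\Lambda/q_t\le\delta\omega_t/2,\qquad\eta\le\min\{\delta/2,\ \delta^2/4\}.$$

Define

$$\xi_t=\frac{\langle Y,W^*-\mu P_{K(t)}(A_t)\rangle}{q_t}+8\mu\Big(\frac{\Lambda^2}{q_t^2}+\eta\Big).$$

Its first term has absolute value at most $2\mu\Lambda/q_t$, and its second term is at most $4\mu\delta^2\omega_t^2$. Considering the cases $\Lambda\le q_t$ and $\Lambda>q_t$ separately, we find

$$|\min\{\xi_t,\mu\}|\le\mu(10\Lambda/q_t+8\eta)\le9\mu\delta\omega_t.$$

Lemma 2 and the inequality $\langle A_t,S_t\rangle\ge0$ now give

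$$\mathbb E[\langle A_t,W^*-S_t\rangle\mid W_t]\le\|A_t\|\min\{\xi_t,\mu\}\le\sigma\xi_t+9\mu\delta\omega_t\|A_t-A^*\|. \tag{11}$$

Let $M$ be the smallest number such that $M\ge2\beta\mu^2/T$ and $\mathbb E[h_t]\le M\omega_t^2$ for $1\le t\le T$. Then $\mathbb E\|A_t-A^*\|\le\omega_t\sqrt{2\beta M}$. This follows from (3) for $t\ge1$, and from $\|A_0-A^*\|\le2\beta\mu$ for $t=0$.

Set $U_t=\Gamma_t\,\mathbb E\langle Y,W^*-W_t\rangle$ and $V_t=\sum_{s<t}(s+1)\omega_s^2$. By (9), $U_{s+1}-U_s=(s+1)\mathbb E\langle Y,W^*-S_s\rangle$. Summing (10) and using (11), we obtain for $1\le t\le T$

$$\Gamma_t\mathbb E[h_t]\le4\beta\mu^2t+\big(4\mu\sigma\delta^2+9\mu\delta\sqrt{2\beta M}\big)V_t+\sigma\sum_{s<t}\frac{U_{s+1}-U_s}{q_s}. \tag{12}$$

Since $\|Y\|_F\le\Lambda\sqrt r$, quadratic growth gives

$$U_s\le\Gamma_s\omega_s\Lambda\sqrt{2rM/\alpha}\le\Lambda\sqrt{rM/\alpha}\;T^{3/4}s^{5/4}.$$

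Because $U_0=0$ and $q_s$ is nondecreasing, the last sum in (12) is a nonnegative combination of $U_1,\dots,U_t$. We may thus replace each $U_s$ by its upper bound. As $T^{3/4}\big((s+1)^{5/4}-s^{5/4}\big)\le\frac54(s+1)\omega_s$, the sum is at most $\delta\sqrt{rM/\alpha}\,V_t$.

Finally, $V_t\le2T^{3/2}\sqrt t\le6\Gamma_t\omega_t^2$ and $t\le3\Gamma_t\omega_t^2/T$. Dividing (12) by $\Gamma_t\omega_t^2$ and using the minimality of $M$,

$$M\le\frac{12\beta\mu^2}T+24\mu\sigma\delta^2+6\delta\sqrt M\Big(9\mu\sqrt{2\beta}+\sigma\sqrt{r/\alpha}\Big).$$

Hence $M=O(\beta\mu^2/T+B\delta^2)$. This proves the bound, since $\mathbb E[h_T]\le M$ and $\Lambda=\ln(2D^2K^4)$. The particular schedule in the theorem satisfies the hypothesis with $K=\max\{1,c\sqrt T\ln(DT)\}$ for an absolute constant $c>0$. ∎

**Proof of Corollary 1.** Take $T=O(\beta\mu^2/\varepsilon)$ and a constant schedule $K=\tilde O(\sqrt{B/\varepsilon})$. This uses $2KT$ rounds, which proves the first claim.

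For the second claim we use two known facts.

- For $\tau\in(0,1)$, the monomial $s^k$ is within $\tau$, on $[-1,1]$, of a polynomial of degree at most $\lceil\sqrt{2k\ln(2/\tau)}\rceil$ (Sachdeva and Vishnoi, 2014).
- For symmetric $H$, $j+1$ Lanczos steps in exact arithmetic approximate $f(H)g$ to within $2\|g\|$ times the best uniform error of a degree-$j$ polynomial approximation to $f$ on the spectral interval of $H$ (see Musco et al., 2018).

The procedure is scale invariant, so let $\|A\|=1$. With $O(\sqrt{K\ln(2/\tau)})$ products we obtain $\tilde x$ within $2\tau\|g\|$ of $x=(A^\top A)^{K-1}g$. Let $\tilde u$ and $\tilde v$ be the normalizations of $A\tilde x$ and $A^\top A\tilde x$. Both $\|Ax\|$ and $\|A^\top Ax\|$ are at least $|g_1|$, so

$$\mathbb E\|\tilde u\tilde v^\top-uv^\top\|_*\le\mathbb E\min\Big\{2,\frac{8\tau\|g\|}{|g_1|}\Big\}\le4\sqrt\tau\;\mathbb E\sqrt{\frac{\|g\|}{|g_1|}}=O(\sqrt\tau\,m^{1/4}).$$

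This is at most $\eta$ for a suitable $\tau$ of order $\eta^2/\sqrt m$. Lemma 2 then holds for the new mean output with $8\eta$ in place of $6\eta$, after one adjustment: replacing the mean in the term involving $Y$ costs $z\eta\le z^2/2+\eta/2$. This cost is absorbed because the last step of the proof of Lemma 2 actually gives $7.5z^2+6\eta$. Also $\langle A,\tilde u\tilde v^\top\rangle\ge0$. The proof of Theorem 1 therefore applies unchanged, with $\tilde O(\sqrt K)$ rounds per epoch. ∎

## Appendix B: Proof of Theorem 2

We may assume $\nu>0$, so that $r\ge2$.

**Lemma 3.** *For all $A\ne0$, $\ \|P_K(A)-P_K(A^*)\|_*\le50K\|A-A^*\|_F/\sigma$.*

*Proof.* Rescale so that $\sigma=1$, and let $\Delta=\|A-A^*\|_F$. The left side is at most $2$, so we may assume $\Delta\le1/(2K)$.

Let $H$ be $A(A^\top A)^{K-1}$ or $(A^\top A)^K$, and let $H^*$ be the same product formed from $A^*$. Telescoping gives $\|H-H^*\|_F\le2K\Delta(1+\Delta)^{2K}\le2eK\Delta$.

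Let $\chi$ be the norm of the projection of $g$ on the span of $b_1^*$ and $b_2^*$. Then $\|H^*g\|\ge\chi$ and $\mathbb E[1/\chi]=\sqrt{\pi/2}$. Conditionally on this projection, the mean of $\|(H-H^*)g\|$ is at most $(\chi+1)\|H-H^*\|_F$. Hence

$$\mathbb E\left\|\frac{Hg}{\|Hg\|}-\frac{H^*g}{\|H^*g\|}\right\|\le2\,\mathbb E\frac{\|(H-H^*)g\|}\chi\le4e\big(1+\sqrt{\pi/2}\big)K\Delta\le25K\Delta.$$

Adding the bounds for $u$ and $v$ proves the lemma. ∎

Consider the test matrix

$$J=\sum_{i\le r/2}\big(a_i^*b_i^{*\top}-a_{r+1-i}^*b_{r+1-i}^{*\top}\big).$$

It satisfies $\|J\|\le1$, $\|J\|_F\le\sqrt r$ and $\langle J,W^*\rangle=\mu\nu$. The pairs $(a_i^*,b_i^*)$ all have the same singular value in $A^*$, so they have the same coefficient in $P_K(A^*)$. Thus $\langle J,P_K(A^*)\rangle=0$ for every $K$.

Let $\bar h=\max_{t\le s\le2t}\mathbb E[h_s]$. Lemma 3 and (3) give, for $t\le s<2t$,

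$$\mathbb E\langle J,S_s\rangle\le50\mu\bar K\sqrt{2\beta\bar h}\,/\sigma.$$

Quadratic growth gives $|\mathbb E\langle J,W^*-W_s\rangle|\le\sqrt{2r\bar h/\alpha}$ for $s\in\{t,2t\}$. By (9),

$$(\Gamma_{2t}-\Gamma_t)W^*=\Gamma_{2t}(W^*-W_{2t})-\Gamma_t(W^*-W_t)+\sum_{s=t}^{2t-1}(s+1)S_s.$$

Pair this identity with $J$ and take expectations. Since $\Gamma_{2t}\ge3\Gamma_t$, we obtain

$$\mu\nu\le2\sqrt{2r\bar h/\alpha}+50\mu\bar K\sqrt{2\beta\bar h}\,/\sigma.$$

One of the two terms is at least $\mu\nu/2$, and the theorem follows. ∎

## Appendix C: Proof of Theorem 3

In this appendix, $c$ and $C$ denote positive deterministic constants that may depend on the instance, on $W_0$ and on the schedule. The symbol $\asymp$ means equality up to such constants. We write $\mathbb P_t$ for probability conditional on the epochs before $t$. The letter $T$ ranges over powers of two, and *block $T$* is the set of epochs $T\le t<2T$.

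**Lemma 4.** *Let $b,\rho>0$, and let $E_t$ be events determined by the epochs up to and including $t$. Let $N_T$ count those that occur in block $T$. If $\mathbb P_t(E_t)\ge bT^{\rho-1}$ throughout all large blocks, then almost surely $N_T\ge bT^\rho/2$ for all large $T$. If instead $\mathbb P_t(E_t)\le bT^{\rho-1}$, then almost surely $N_T\le2bT^\rho$ for all large $T$.*

*Proof.* By the Chernoff bound for adapted indicators, block $T$ fails with probability at most $\exp(-bT^\rho/8)$. Apply the Borel-Cantelli lemma. ∎

**Lemma 5.** *Let $\sigma_j=\sigma_j(A_t)$ and $x\in(0,1]$. Then*

$$\mathbb P_t\big(\langle A_t,S_t-W_t\rangle\ge h_t-Cx\big)\ge c\prod_{j=r+1}^p\min\Big\{1,\ \sqrt x\,(\sigma_1/\sigma_j)^{2K(t)-1}\Big\},$$

*where a factor with $\sigma_j=0$ is read as $1$.*

*Proof.* In the notation of (2), consider the event

$$|g_1|\ge1,\qquad\sum_{i=2}^rg_i^2\le\lambda_r,\qquad(\sigma_j/\sigma_1)^qg_j^2\le x\quad(r<j\le p).$$

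By independence, its probability is at least the stated bound. On this event, $\sum_{i=2}^rw_i\le\lambda_r$ and $w_j\le x$ for $j>r$. So (2) gives

$$\langle A_t,S_t\rangle/\mu\ge\sigma_1-\lambda_r(\sigma_1-\sigma_r)-p\sigma_1x.$$

By von Neumann's trace inequality,

$$\langle A_t,W^*\rangle/\mu\le\sum_{i\le r}\lambda_i\sigma_i\le\sigma_1-\lambda_r(\sigma_1-\sigma_r).$$

The claim follows because $\langle A_t,W^*-W_t\rangle\ge h_t$ and the gradient is bounded on the ball. ∎

**Proof of part 1.** Let $\rho=2/(p-r+2)$. Call an epoch of block $T$ *good* if the inequality $\langle A_t,S_t-W_t\rangle\ge h_t-Cx$ of Lemma 5 holds with $x=T^{-\rho}$. This has conditional probability at least $cx^{(p-r)/2}=cT^{\rho-1}$. By Lemma 4, almost surely every large block contains at least $cT^\rho$ good epochs.

Line search makes $h_t$ nonincreasing. At a good epoch with $h_t\ge2Cx$, the step $\gamma=\min\{1,h_t/(8\beta\mu^2)\}$ would decrease $F$ by at least

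$$\gamma h_t/2-2\beta\mu^2\gamma^2\ge\gamma h_t/4\ge ch_t^2.$$

Line search does at least as well, so $1/h_{t+1}\ge1/h_t+c$. Consequently either $h_{2T}<2Cx$ or $1/h_{2T}\ge cT^\rho$. By monotonicity, almost surely

$$h_t\le Ct^{-\rho}\quad\text{for all large }t. \tag{13}$$

**Proof of part 2.** The left side of (5) is continuous and strictly increasing in $\rho$. It vanishes at $0$ and is at least $1$ at $1$, so $\rho$ is well defined.

Call epoch $t$ *regular* if $\|A_t-A^*\|\le1/\ln^2t$. By part 1 and (3), almost surely all large epochs are regular. At a large regular epoch, Weyl's inequality gives $\sigma_j/\sigma_1=e^{-\theta_j}(1+O(1/\ln^2t))$. Since $K(t)=\kappa\ln t+O(1)$,

$$(\sigma_j/\sigma_1)^{2K(t)}\asymp(\sigma_j/\sigma_1)^{2K(t)-1}\asymp t^{-2\kappa\theta_j}. \tag{14}$$

Define

$$\psi_t(x)=\prod_{j=r+1}^p\min\{1,\ \sqrt x\,t^{2\kappa\theta_j}\}.$$

Equation (5) says that $\psi_t(T^{-\rho})\asymp T^{\rho-1}$ in block $T$. By Lemma 5, a large regular epoch is good, for the new value of $\rho$, with conditional probability at least $cT^{\rho-1}$. Apply Lemma 4 to the events "good or not regular". The argument of part 1 then gives (13) with the new $\rho$.

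For part 3 we need a converse to Lemma 5.

**Lemma 6.** *Under the assumptions of part 3, at every large regular epoch, $\mathbb P_t(\ell(S_t)\le x)\le C\psi_t(x)$ for all $x>0$.*

*Proof.* Let $L$ be the orthogonal projector onto the complement of the span of $b_1^*,\dots,b_r^*$. Since $\theta_{r+1}>0$,

$$\ell(S_t)\ge\mu(\sigma-\|A^*v\|)\ge c\|Lv\|^2.$$

In the singular basis of $A_t$, we have $v=z/\|z\|$, where $z=\sum_{j\le p}\tau_jg_jb_j$ and $\tau_j=(\sigma_j/\sigma_1)^{2K(t)}\le1$. For $y$ in the span of $b_{r+1},\dots,b_p$,

$$\sigma\|(I-L)y\|\le\|A^*y\|\le\big(\sigma_{r+1}(A^*)+2/\ln^2t\big)\|y\|.$$

So $\|Ly\|\ge c\|y\|$ on this span when $t$ is large.

For an integer $k\ge1$, consider the set of $(g_1,\dots,g_p)$ of norm at most $k$ for which $\ell(S_t)\le x$. Its points satisfy $\|Lz\|\le Ck\sqrt x$. Two of its points with the same first $r$ coordinates therefore differ by at most $\min\{2k,\ Ck\sqrt x/\tau_j\}$ in each coordinate $j>r$. By Fubini's theorem and (14), the set has volume at most $Ck^p\psi_t(x)$.

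Outside the ball of radius $k-1$, the Gaussian density is at most $e^{-(k-1)^2/2}$. Summing over the shells between radii $k-1$ and $k$ proves the lemma. ∎

**Proof of part 3.** We work on the event that $W_t\ne W^*$ for all $t$. Letting $x\to0$ in Lemma 6 shows that almost surely $\ell(S_t)>0$ for all large $t$. Since $h_t$ is positive and tends to zero, infinitely many steps $\gamma_t$ are positive. The identity

$$\ell(W_{t+1})=(1-\gamma_t)\ell(W_t)+\gamma_t\ell(S_t) \tag{15}$$

then shows that $\ell(W_t)>0$ for all large $t$.

Exact line search and strong convexity give $h_t-h_{t+1}\ge c\gamma_t^2\|S_t-W_t\|_F^2$. Since $S_t$ has rank one and $W_t\to W^*$, eventually $\|S_t-W_t\|_F\ge\sigma_2(W_t)\ge\mu\lambda_2/2$. Hence, for large $T$,

$$\sum_{t\ge T}\gamma_t^2\le Ch_T. \tag{16}$$

*Case $\rho<1$.* Some term of the sum in (5) is positive, so $\rho/2>2\kappa\theta_{r+1}$. Isolating the factor $j=r+1$, we get for $\xi\in(0,1]$ and $t$ in block $T$

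$$\psi_t(\xi T^{-\rho})\le C\sqrt\xi\,T^{\rho-1},$$

with $C$ independent of $\xi$. Let $I_T$ be the set of epochs of block $T$ with $\ell(S_t)\le\xi T^{-\rho}$. Apply Lemmas 4 and 6 to the regular epochs of $I_T$. For fixed $\xi$, almost surely $|I_T|\le C\sqrt\xi\,T^\rho$ for all large $T$. By the Cauchy-Schwarz inequality, (16) and (13),

$$\sum_{t\in I_T}\gamma_t\le\sqrt{C|I_T|\,h_T}\le C\xi^{1/4}.$$

Fix $\xi$ small enough that the right side is at most $1-2^{-\rho}$.

By (15), the quantity $\min\{\ell(W_t),\xi T^{-\rho}\}$ does not decrease at the epochs of the block outside $I_T$. At an epoch in $I_T$, it is multiplied by at least $1-\gamma_t$. Since $\prod_{t\in I_T}(1-\gamma_t)\ge1-\sum_{t\in I_T}\gamma_t\ge2^{-\rho}$, we obtain

$$(2T)^\rho\ell(W_{2T})\ge\min\{T^\rho\ell(W_T),\ \xi\}$$

for all large $T$. So $T^\rho\ell(W_T)$ is eventually bounded away from zero. As $h_t\ge\ell(W_t)$ and $h_t$ is nonincreasing, $\liminf t^\rho h_t>0$.

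*Case $\rho=1$.* Suppose that $t\,h_t\to0$. By (16) and the Cauchy-Schwarz inequality, the sum of the steps in block $T$ tends to zero. Then (15) gives $\ell(W_{2T})\ge\ell(W_T)/2$ for all large $T$. So $T\ell(W_T)$ is eventually bounded away from zero, which contradicts $\ell(W_T)\le h_T$. ∎
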